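# The Sample Complexity of Ruling Out an Accuracy-Robustness Tradeoff in Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For a balanced binary Gaussian mixture and an $\ell_\infty$ budget $\epsilon$, the natural accuracy gap between the optimal adversarial and Bayes classifiers is known to be $O(\epsilon^2)$, and the parameters for which it vanishes are known exactly. Both statements involve the unknown class centroids. We determine how far the bound can be improved using $n$ samples in dimension $d$. Let $k=\min(d,\epsilon^{-2})$. For independent features and a constant signal-to-noise ratio, the smallest upper bound that can be certified when the true gap is zero has order
$$\min\Big\{\epsilon^2k,\ \frac{\sqrt d}{n}+\frac{\sqrt d\,k^2}{n^3}\Big\}.$$
In particular, at $\epsilon\asymp d^{-1/2}$, ruling out a small constant gap takes $\Theta(d^{5/6})$ samples. This lies strictly between the cost of estimating the Bayes error and the cost of learning the classifier. We then construct covariance matrices, arbitrarily close to the identity and known to the learner, for which the saving disappears. With correlated features the worst-case order is $\min\{\epsilon^2k,(\sqrt d+k)/n\}$, up to powers of $\ln k$.

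## 1 Introduction

Classifiers trained to resist adversarial perturbations usually lose accuracy on unperturbed inputs. The loss may come from the training procedure, or it may be forced by the distribution, as in the example of Tsipras et al. (2019). Only in the first case can better algorithms remove it. We ask how much data is needed to tell the two cases apart.

The binary Gaussian mixture is the standard model for such questions. Bhagoji et al. (2019) found its optimal adversarial classifier, and Dobriban et al. (2020) gave conditions under which this classifier differs from the Bayes classifier. Outside the Gaussian model, Morris et al. (2026) obtained optimal bounds on the distance between adversarial and Bayes classifiers.

A second group of results concerns learning. Schmidt et al. (2018) showed that robustness can increase the sample complexity. Dan et al. (2020) proved that the minimax excess adversarial risk in the Gaussian model has order $d/n$ at a constant signal-to-noise ratio. Zhang et al. (2026) derived nonparametric rates under a constraint on the natural risk. These works do not give the cost of deciding whether a tradeoff is present.

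Our starting point is the work of Mousavi Hosseini et al. (2021). They characterize the mixtures with zero gap, bound the gap by a parameter-dependent multiple of $\epsilon^2$, and ask about the limits of finite-sample algorithms. We prove lower bounds on how well their condition can be checked, and their bound sharpened, from a sample. Estimating the centroid certifies a gap of $O(d/n)$, and we are not aware of a better upper bound or of any lower bound for this problem. We find the optimal rate up to constants for independent features, and up to logarithms for correlated ones.

The closest work in technique is on testing whether a discrete distribution is uniform on an unknown set (Batu & Canonne, 2017; Diakonikolas et al., 2018), where the exponent is $2/3$. Our statistic for independent features is a Gaussian counterpart of theirs, and our lower bound, like that of Diakonikolas et al., matches two moments. We also use the Gaussian moment-matching method (see Cai & Low, 2011), and the term $\sqrt d/n$ is the classical rate of signal detection (Ingster & Suslina, 2003). Kong & Valiant (2018) showed that optimal accuracy can be estimated with fewer samples than learning requires. In the other direction, some convex null hypotheses are nearly as hard to test as the mean is to estimate (Blanchard et al., 2018; Kania et al., 2025). Those bounds do not apply here, because the centroids with zero gap lie on finitely many rays. We instead encode a Boolean constraint in the covariance and use bounded indistinguishability (Bogdanov et al., 2016).

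## 2 Preliminaries and Notation

The label $y$ is uniform on $\{-1,+1\}$, and $x\mid y\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$. The learner knows $\Sigma$ and $\epsilon>0$, and observes $n$ independent labeled samples. We write $\Phi$ and $\phi$ for the standard Gaussian CDF and density. We put $\langle a,b\rangle_*=a^T\Sigma^{-1}b$, with norm $\|\cdot\|_*$, and define
$$\Pi=\Pi(\mu)=\operatorname*{arg\,min}_{\|x\|_\infty\le\epsilon}\|\mu-x\|_*,\qquad v=\mu-\Pi .$$

The Bayes classifier is linear, with weight $w=\Sigma^{-1}\mu$ and risk $\Phi(-\|\mu\|_*)$. When $v\ne0$, the optimal classifier against $\ell_\infty$ perturbations of size $\epsilon$ is linear, with weight $w^{adv}=\Sigma^{-1}v$ and adversarial risk $\Phi(-\|v\|_*)$ (Bhagoji et al., 2019; Dan et al., 2020). The gap between their natural risks is
$$G(\mu)=\Phi\Big(-\frac{\langle\mu,v\rangle_*}{\|v\|_*}\Big)-\Phi(-\|\mu\|_*).$$

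Fix constants $0<r<R$ and $\kappa>1$. Let $\mathcal S_\kappa$ be the set of covariance matrices with all eigenvalues in $[1/\kappa,\kappa]$. For $\Sigma\in\mathcal S_\kappa$, define
$$\Theta=\{\mu:\ \|v\|_*\ge r,\ \|\mu\|_*\le R\},\qquad \Theta_0=\{\mu\in\Theta:\ G(\mu)=0\}.$$
On $\Theta$, the optimal adversarial risk stays away from $1/2$ and the Bayes risk stays away from $0$. Constants, including those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $r,R,\kappa$. Throughout,
$$k=\min(d,\epsilon^{-2}),\qquad\text{so that}\qquad\epsilon^2k=\min(\epsilon^2d,1).$$

**Definition 1.** A *certificate with resolution* $\gamma\ge0$ is a possibly randomized statistic $U$ of the sample such that
$$\mathbb P_\mu[G(\mu)\le U]\ge0.9\quad\text{for all }\mu\in\Theta,\qquad \mathbb P_\mu[U\le\gamma]\ge0.9\quad\text{for all }\mu\in\Theta_0 .$$
We write $\Gamma_n(\Sigma)$ for the infimum of the achievable resolutions.

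Such a certificate exists exactly when $G=0$ can be tested against $G>\gamma$ on $\Theta$ with both error probabilities at most $0.1$. Given $U$, reject when $U>\gamma$. Given a test, output $1$ if it rejects and $\gamma$ otherwise.

*Remark.* The condition $r>0$ is necessary. Take $\Sigma=I$, $d\ge2$ and $\epsilon=d^{-1/2}$. As $t\downarrow0$, the centroids $(\epsilon+t,\dots,\epsilon+t)$ and $(\epsilon+t,\epsilon,\dots,\epsilon)$ become indistinguishable. The first has zero gap, while the gap of the second tends to $\Phi(-\epsilon)-\Phi(-1)$.

## 3 Warm-up: The Gap as a Squared Distance

We first replace the gap by the geometric quantity
$$\Delta(\mu)=\min_{t\in\mathbb R}\|\Pi(\mu)-t\mu\|_*^2 .$$
The following proposition is proved in Appendix A. Part 2 is a parameter-free form of the upper bound in Theorem 6 of Mousavi Hosseini et al. (2021), and part 4 restates their Theorem 5.

**Proposition 2.** *Let $\Sigma\in\mathcal S_\kappa$ and $\mu\in\Theta$.*

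1. *$G(\mu)\asymp\Delta(\mu)$.*
2. *$G(\mu)\lesssim\epsilon^2k$.*
3. *$G(\mu)\lesssim\|\mu-\mu_0\|_*^2$ for every $\mu_0\in\Theta_0$.*
4. *The number $c=\|\mu\|_\infty$ exceeds $\epsilon$, and $G(\mu)=0$ if and only if $\mu_i=c\operatorname{sign}(w_i)$ whenever $w_i\ne0$.*

Part 2 gives a certificate with resolution $O(\epsilon^2k)$ that ignores the data. Since $\mu$ can be estimated with squared error $O(d/n)$, part 3 gives one with resolution $O(d/n)$. We now determine when these two baselines can be beaten.

## 4 Optimal Rates for Certifying the Gap

### 4.1 Independent Features

For diagonal $\Sigma$, the gap vanishes exactly when the nonzero coordinates of $\mu$ share one magnitude. Neither this magnitude nor the support is known. The next theorem, proved in Appendix B, gives the cost of checking this condition.

**Theorem 3.** *There is a constant $k_0$ such that, whenever $k\ge k_0$, every diagonal $\Sigma\in\mathcal S_\kappa$ and every $n\ge1$ satisfy*
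$$\Gamma_n(\Sigma)\asymp\min\Big\{\epsilon^2k,\ \frac{\sqrt d}{n}+\frac{\sqrt d\,k^2}{n^3}\Big\}.$$

*Remark.* The optimal certificate estimates $\sum_i\mu_i^2(1-\lambda\mu_i^2)^2$ and minimizes over $\lambda$. It runs in time $O(nd)$ and does not use the entries of $\Sigma$. In the lower bound, the gap is caused by many features of magnitude at most $\epsilon$. Their contribution to the second and fourth moments can be imitated by changing the number and magnitude of the robust features, so they first become visible in the sixth moment.

For $\gamma$ below a small constant multiple of $\epsilon^2k$, the sample size needed to distinguish $G=0$ from $G>\gamma$ is therefore
$$n\asymp\frac{\sqrt d}{\gamma}+\frac{d^{1/6}k^{2/3}}{\gamma^{1/3}} .$$
This has two consequences.

- For a small constant $\gamma$ and $\epsilon\ge d^{-1/2}$, the cost is $\sqrt d+d^{1/6}\epsilon^{-4/3}$. Weaker adversaries thus make the question harder. The cost starts to rise at $\epsilon\asymp d^{-1/4}$ and reaches $d^{5/6}$ at $\epsilon\asymp d^{-1/2}$.
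- For $\epsilon\le d^{-1/2}$, no procedure improves the bound $G\lesssim\epsilon^2d$ by more than a constant factor until $n\gtrsim\sqrt d\,\epsilon^{-2/3}+d^{-1/2}\epsilon^{-2}$. This holds even though improvement is demanded only when the true gap is zero.

### 4.2 Correlated Features

One might expect the same rate for all well-conditioned covariances, as happens for estimating $\mu$ and for testing $\mu=0$. The next theorem, proved in Appendix C, shows that this fails for every $\kappa>1$.

**Theorem 4.** *There are constants $k_0$ and $L_0$ such that the following hold whenever $k\ge k_0$ and $n\ge1$.*

1. *For every integer $L$ with $L_0\le L\le\lceil\ln k\rceil$, there is a block-diagonal $\Sigma\in\mathcal S_\kappa$, with blocks of size $O(L^2)$, such that*
$$\Gamma_n(\Sigma)\gtrsim L^{-9}\min\Big\{\epsilon^2k,\ \frac{k^{1-2/L}}{n}\Big\}.$$
2. *Every $\Sigma\in\mathcal S_\kappa$ satisfies*
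$$\Gamma_n(\Sigma)\lesssim\min\Big\{\epsilon^2k,\ \frac{\sqrt d+k\ln k}{n}\Big\}.$$

*Consequently, with $\psi=\min\{\epsilon^2k,(\sqrt d+k)/n\}$,*
$$(\ln k)^{-9}\,\psi\ \lesssim\ \sup_{\Sigma\in\mathcal S_\kappa}\Gamma_n(\Sigma)\ \lesssim\ (\ln k)\,\psi .$$

*Remark.* The matrix in part 1 depends on $n,d,\epsilon,L$, and it is revealed to the learner. We do not claim that the certificate in part 2 is computationally efficient.

The contrast with Theorem 3 is largest for small budgets.

- For $\epsilon\le d^{-1/2}$ we have $\psi\asymp\min\{\epsilon^2d,d/n\}$. In the worst case, the two baselines of Section 3 are then optimal up to logarithms at every sample size.
- Take $\epsilon=d^{-1/2}$ and a constant $L$. For each $\delta>0$ there is a constant $\gamma>0$ such that, for large $d$ and some $\Sigma\in\mathcal S_\kappa$, ruling out a gap of $\gamma$ requires more than $d^{1-\delta}$ samples. Independent features need only $O_\gamma(d^{5/6})$.

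## 5 Conclusion

We determined how much data is needed to certify that a balanced Gaussian mixture has a small accuracy-robustness gap. With independent features this can be done with far fewer samples than learning requires, and the critical exponent is $5/6$. Arbitrarily weak correlations can make it as costly as learning, up to logarithms. The correct power of the logarithm in Theorem 4 remains open, as does the rate when a non-diagonal covariance must also be estimated.

# Appendices

## A Proof of Proposition 2

By the optimality condition for a projection, $\Pi$ is the unique point of $[-\epsilon,\epsilon]^d$ such that $w^{adv}=\Sigma^{-1}(\mu-\Pi)$ satisfies
$$w^{adv}_i\ne0\ \Longrightarrow\ \Pi_i=\epsilon\operatorname{sign}(w^{adv}_i).\tag{1}$$
In particular $\langle v,\Pi\rangle_*\ge0$. Since $\mu=v+\Pi$, it follows that
$$\langle\mu,v\rangle_*\ge0,\qquad\langle\mu,\Pi\rangle_*\ge0,\qquad\max(\|v\|_*,\|\Pi\|_*)\le\|\mu\|_* .\tag{2}$$

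**Part 1.** Let $\theta\in[0,\pi/2]$ be the angle between $\mu$ and $v$ in $\langle\cdot,\cdot\rangle_*$. The points $\Pi$ and $v$ are equally far from the line $\mathbb R\mu$, so $\Delta=\|v\|_*^2\sin^2\theta$. The gap is the integral of $\phi$ over $[\|\mu\|_*\cos\theta,\|\mu\|_*]$. Both $\|\mu\|_*$ and $\|v\|_*$ lie in $[r,R]$, so $G\asymp1-\cos\theta\asymp\sin^2\theta\asymp\Delta$.

**Part 2.** We have $\Delta\le\|\Pi\|_*^2\le\min(\kappa\epsilon^2d,R^2)$.

**Part 4.** Since $v\ne0$, we have $c>\epsilon$. Suppose $\Delta=0$, so that $\Pi=t\mu$. From $\langle v,\Pi\rangle_*\ge0$ and $v\ne0$ we get $0\le t<1$, and $w^{adv}=(1-t)w$. By (1), $t\mu_i=\epsilon\operatorname{sign}(w_i)$ on the nonempty support of $w$. As $tc\le\epsilon$, this forces $t=\epsilon/c$ and gives the stated condition. Conversely, under that condition the point $(\epsilon/c)\mu$ satisfies (1), so $\Delta=0$.

**Part 3.** By the preceding argument, $\Pi(\mu_0)=t\mu_0$ with $0\le t<1$. Projections onto convex sets are 1-Lipschitz, so $\|\Pi(\mu)-t\mu\|_*\le2\|\mu-\mu_0\|_*$. ∎

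## B Proof of Theorem 3

Both lower bounds in this paper use the following form of Le Cam's method.

**Lemma 5.** *Let $\Sigma\in\mathcal S_\kappa$, and let $\nu_0,\nu_1$ be priors with*
$$\nu_0(\Theta_0)\ge0.95,\qquad\nu_1\{\mu\in\Theta:G(\mu)\ge\gamma\}\ge0.95 .$$
*Let $P_j=\nu_j*\mathcal N(0,I/(\kappa n))$. If $\mathrm{TV}(P_0,P_1)\le1/2$, then $\Gamma_n(\Sigma)\ge\gamma$.*

*Proof.* The sample average of $yx$ is sufficient and has law $\mathcal N(\mu,\Sigma/n)$. It can be simulated from $\mathcal N(\mu,I/(\kappa n))$ by adding independent Gaussian noise. The laws of the sample under the two priors are therefore within total variation distance $1/2$.

Suppose a certificate had resolution $\gamma'<\gamma$. The event $\{U\le\gamma'\}$ would have probability at least $0.85$ under $\nu_0$ and at most $0.15$ under $\nu_1$, a contradiction. ∎

In the rest of this appendix $\Sigma$ is diagonal, and
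$$\omega=\frac1n+\frac{k^2}{n^3},\qquad\rho=\sqrt d\,\omega .$$

### B.1 Proof of the Lower Bound

**The priors.** Let $m=(r+R)/2$ and $D=\operatorname{tr}\Sigma^{-1}\in[d/\kappa,\kappa d]$. Fix a constant $A\ge4$ with $(1-2/A)m>r$ and $\kappa m^2/A^2\le1/4$. For a small constant $\eta\in(0,1)$, put
$$c=\frac A{\sqrt k},\qquad p=\frac{m^2}{c^2D},\qquad g=\eta\min\{\epsilon^2k,\rho\},\qquad h=\sqrt{g/d}.$$
Then $p\le1/4$, $g\le\eta$ and $h\le\epsilon\le c/A$.

Under both priors the coordinates are independent, identically distributed and symmetric about zero. Under $\nu_1$, $|\mu_i|$ equals $c$ with probability $p$ and $h$ otherwise. Write $M_j=\mathbb E_{\nu_1}\mu_1^j$. Under $\nu_0$, $|\mu_i|$ equals $c_0$ with probability $p_0$ and $0$ otherwise, where
$$(c_0^2,p_0)=\begin{cases}(c^2,\ p)&n\ge k,\\ (M_4/M_2,\ M_2^2/M_4)&n<k.\end{cases}$$

Let $\beta=(1-p)h^2/M_2$. Then $\beta\le h^2/(pc^2)\le\kappa\eta/m^2$. We take $\eta$ small enough that $\beta\le1/4$ and $m^2+\kappa\eta<R^2$. When $n<k$,
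$$c_0^2=(1-\beta)c^2+\beta h^2,\qquad p_0c_0^2=M_2=\frac{pc^2}{1-\beta}.$$
Hence, in both cases,
$$c/2\le c_0\le c,\qquad p\le p_0\le\tfrac12,\qquad m^2\le c_0^2p_0D\le m^2+\kappa\eta .$$

**Membership in $\Theta$.** Here $\Pi$ clips each coordinate to $[-\epsilon,\epsilon]$. Let $W=\sum_{i:|\mu_i|>\epsilon}1/\Sigma_{ii}$. Its mean is $pD=m^2k/A^2$ under $\nu_1$ and $p_0D\ge pD$ under $\nu_0$. Its variance is at most $\kappa\,\mathbb EW$. Thus $W/\mathbb EW\to1$ in probability as $k\to\infty$, uniformly in the other parameters.

Under $\nu_0$,
$$\|\mu\|_*^2=c_0^2W,\qquad\|v\|_*\ge(1-2/A)\,c_0\sqrt W .$$
Under $\nu_1$,
$$\|\mu\|_*^2\le c^2W+\kappa\eta,\qquad\|v\|_*\ge(1-1/A)\,c\sqrt W .$$
For $k\ge k_0$, Proposition 2(4) now gives $\nu_0(\Theta_0)\ge0.95$. Also, with $\nu_1$-probability at least $0.95$, we have $\mu\in\Theta$, $c^2W\ge m^2/2$ and $W\le D/2$.

**The gap under $\nu_1$.** On the last event,
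$$\|\Pi-t\mu\|_*^2=W(\epsilon-tc)^2+(D-W)h^2(1-t)^2 .$$
If $t\ge1/2$, the first term is at least $Wc^2/16\ge m^2/32$. If $t\le1/2$, the second is at least $g/(8\kappa)$. Therefore $G(\mu)\gtrsim g$.

**Indistinguishability.** Put $s=\kappa n$. Let $f_j$ be the density of $\sqrt s\,\mu_1+\mathcal N(0,1)$ under $\nu_j$, and let $\delta_l=\mathbb E_{\nu_1}\mu_1^l-\mathbb E_{\nu_0}\mu_1^l$. We have $f_0\ge\phi/2$ and $\int\phi(x-a)\phi(x-b)/\phi(x)\,dx=e^{ab}$. Expanding the exponential gives
$$\chi^2(f_1\|f_0)\le2\int\frac{(f_1-f_0)^2}{\phi}=2\sum_{j\ge1}\frac{s^{2j}\delta_{2j}^2}{(2j)!}.\tag{3}$$
The implied constants in the next two paragraphs do not depend on $\eta$.

Suppose $n\ge k$. Then $\delta_{2j}=(1-p)h^{2j}$ and $sh^2\le2\kappa\eta/\sqrt d$. So (3) is at most $2(\cosh(sh^2)-1)\lesssim\eta^2/d$.

Suppose $n<k$. Then $\delta_2=\delta_4=0$, and for $j\ge3$,
$$\delta_{2j}=M_2\big[(1-\beta)c^{2j-2}+\beta h^{2j-2}-c_0^{2j-2}\big].$$
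This is nonnegative by convexity, and it is at most
$$M_2\,c^{2j-2}\big(1-(1-\beta)^{j-1}\big)\le j\,h^2c^{2j-2}.$$
Since $sc^2\le\kappa A^2$, the right side of (3) is $O(s^6h^4c^8)$. Using $h^2\le2\eta k^2/(n^3\sqrt d)$ and $c^8=A^8/k^4$, this is again $O(\eta^2/d)$.

In both cases $\chi^2(P_1\|P_0)\le(1+C\eta^2/d)^d-1\le1$ for small $\eta$. Hence $\mathrm{TV}(P_0,P_1)\le1/2$, and Lemma 5 gives $\Gamma_n(\Sigma)\gtrsim g$. ∎

### B.2 Proof of the Upper Bound

By Proposition 2(2), it suffices to achieve resolution $O(\rho)$, and we may assume $n\ge6$. Define
$$\Lambda=\min\{\epsilon^{-2},\kappa d/r^2\}\lesssim k,\qquad Q(\lambda)=\sum_i\mu_i^2(1-\lambda\mu_i^2)^2 .$$
For $x\ge0$ and $\lambda\in[0,\Lambda]$,
$$\big|\min(x,\epsilon)-\epsilon\sqrt\lambda\,x\big|\le x\,|1-\sqrt\lambda\,x|\le x\,|1-\lambda x^2| .$$
Indeed, the left side equals $x(1-\epsilon\sqrt\lambda)$ when $x\le\epsilon$, and $\epsilon|1-\sqrt\lambda\,x|$ otherwise. Taking $t=\epsilon\sqrt\lambda$ in the definition of $\Delta$ gives a constant $C_0$ with
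$$G(\mu)\le C_0\,Q(\lambda)\qquad\text{for all }\mu\in\Theta,\ \lambda\in[0,\Lambda].\tag{4}$$

If $\mu\in\Theta_0$, then $\mu\in\{0,\pm c\}^d$ for some $c>\epsilon$ with $r^2\le\kappa dc^2$. So $Q$ vanishes at $\lambda=c^{-2}\in[0,\Lambda]$.

Let $X_1,\dots,X_6$ be the averages of $yx$ over disjoint batches of size $\lfloor n/6\rfloor$. Set
$$Y_i=X_{1i}(1-\lambda X_{2i}X_{3i}),\qquad Y_i'=X_{4i}(1-\lambda X_{5i}X_{6i}),\qquad\widehat Q(\lambda)=\sum_iY_iY_i' .$$

**Lemma 6.** *There is a constant $C_1$ such that, for every $\mu$, with probability at least $0.9$,*
$$|\widehat Q(\lambda)-Q(\lambda)|\le\tfrac12Q(\lambda)+C_1\rho\qquad\text{for all }\lambda\in[0,\Lambda].$$

*Proof.* First fix $\lambda$. The $2d$ variables $Y_i,Y_i'$ are independent. Both $Y_i$ and $Y_i'$ have mean $a_i=\mu_i(1-\lambda\mu_i^2)$ and the same variance $V_i$. Thus $\mathbb E\widehat Q=\sum_ia_i^2=Q$. With $s_i=\operatorname{Var}X_{1i}\lesssim1/n$,
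$$V_i\le2s_i+2\lambda^2\big((\mu_i^2+s_i)^3-\mu_i^6\big)\lesssim\omega+\frac{\lambda^2\mu_i^4}{n}.$$
For any $K\ge1$, we bound the last term in three cases.

- If $\lambda\mu_i^2\le2$, it is at most $4/n$.
- If $n\mu_i^2\le K$, it is at most $K^2\lambda^2/n^3$.
- Otherwise $|a_i|\ge\lambda|\mu_i|^3/2$, and it is at most $4a_i^2/K$.

So for every $\zeta\in(0,1)$ there is a $C_\zeta$ with $V_i\le\zeta a_i^2+C_\zeta\omega$. By the AM-GM inequality,
$$\operatorname{Var}(Y_iY_i')=2a_i^2V_i+V_i^2\le5\zeta a_i^4+C_\zeta'\omega^2 .$$
Sum over $i$, use $\sum_ia_i^4\le Q^2$, and take $5\zeta=60^{-2}$. For a constant $C>0$ this yields
$$\mathbb E|\widehat Q(\lambda)-Q(\lambda)|\le B(\lambda):=Q(\lambda)/60+C\rho .$$

To make the bound uniform in $\lambda$ we use the classical argument of Auerbach. Choose $\lambda_1,\lambda_2,\lambda_3\in[0,\Lambda]$ to maximize $|\det(\lambda_j^{i-1}/B(\lambda_j))_{i,j\le3}|$. These points are deterministic, and the maximum is positive. By Cramer's rule and maximality, every polynomial $f$ of degree at most two satisfies
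$$\sup_{\lambda\in[0,\Lambda]}\frac{|f(\lambda)|}{B(\lambda)}\le\sum_{j=1}^3\frac{|f(\lambda_j)|}{B(\lambda_j)} .$$
For $f=\widehat Q-Q$, the right side has mean at most $3$. It is therefore at most $30$ with probability at least $0.9$. Take $C_1=30C$. ∎

Now let
$$U=2C_0\Big(\min_{\lambda\in[0,\Lambda]}\widehat Q(\lambda)+C_1\rho\Big).$$
On the event of Lemma 6, inequality (4) gives $G(\mu)\le U$. If $\mu\in\Theta_0$, evaluating $\widehat Q$ at the zero of $Q$ gives $U\le4C_0C_1\rho$ on the same event. ∎

## C Proof of Theorem 4

### C.1 Proof of the Lower Bound

We build a covariance for which the gap vanishes exactly when each of many hidden bit strings contains a zero.

**The covariance.** Let $m=(r+R)/2$. Let $q\ge4$ be a large integer constant, and put $L_0=q$ and $b=L^2$. A block consists of one *monitor* coordinate, $b$ *switch* coordinates, and $q$ *anchor* coordinates for each switch. Its size is $d_1=1+b+qb$.

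Take $N=\lfloor k/(qd_1)\rfloor$ blocks, which occupy $d'=Nd_1$ coordinates. Since $L\le\lceil\ln k\rceil$, for $k\ge k_0$ we have $k/(2q)\le d'\le k/q$. Define $c$, $\tau$, $\beta$ and $\alpha$ by
$$c=\frac m{\sqrt{d'}},\qquad c\tau=\min\Big\{\frac c2,\ \frac{(2k)^{-1/L}}{3L\sqrt{\kappa n}}\Big\},\qquad\beta=\frac1{b-\tau},\qquad\alpha=\frac{1-\tau-\beta}{q}.$$
Then $c\gtrsim\epsilon$, $0<\tau\le1/2$, $1/b\le\beta\le2/b$ and $0<\alpha<1/q$.

Let $E$ be the symmetric matrix with entry $\beta$ between each switch and its monitor, entry $\alpha$ between each switch and each of its anchors, and zeros elsewhere. It is a sum of two weighted adjacency matrices of disjoint stars, so
$$\|E\|_{op}\le\beta\sqrt b+\alpha\sqrt q\le3/\sqrt q .$$
Set $\Sigma=(I-E)^{-1}$. For large $q$, this matrix belongs to $\mathcal S_\kappa$.

**The centroids.** Assign a bit $u_l\in\{0,1\}$ to each switch $l$. Let $\mu(u)$ equal $c$ on monitors and anchors, $c(1-\tau+\tau u_l)$ on switch $l$, and $0$ outside the blocks. Let $J(u)$ be the number of blocks in which all bits equal $1$.

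**Lemma 7.** *If $q$ is large enough, every $\mu(u)$ lies in $\Theta$. If $J(u)=0$, then $G(\mu(u))=0$. In general,*
$$G(\mu(u))\gtrsim J(u)\,\min\{\epsilon,\beta c\tau\}^2 .$$

*Proof.* Write $\mu=\mu(u)$. Switches make up at most a $1/q$ fraction of each block, so $(1-1/q)m^2\le\|\mu\|_2^2\le m^2$. The ratio $\|\mu\|_*^2/\|\mu\|_2^2$ is within $3/\sqrt q$ of $1$.

The projection problem separates over the blocks and the remaining coordinates. Hence $\Pi$ vanishes outside the blocks, and $\|\Pi\|_*^2\le\kappa\epsilon^2d'\le\kappa/q$. For large $q$ we obtain
$$\|\mu\|_*\le R,\qquad\|v\|_*\ge\|\mu\|_*-\|\Pi\|_*\ge r,\qquad\|\Pi\|_*\le\|\mu\|_*/2 .\tag{5}$$

In a block with $z$ zero bits, the Bayes weight $w=(I-E)\mu$ is
$$w_i=\begin{cases}c\tau u_i&\text{if }i\text{ is a switch},\\ c-\alpha\mu_l>0&\text{if }i\text{ is an anchor of switch }l,\\ c-\beta c(b-\tau z)=\beta c\tau(z-1)&\text{if }i\text{ is the monitor}.\end{cases}$$
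It is zero outside the blocks. If $J(u)=0$, every nonzero $w_i$ is positive and has $\mu_i=c=\|\mu\|_\infty$. Then $G(\mu)=0$ by Proposition 2(4).

For the general bound, let $t=\langle\Pi,\mu\rangle_*/\|\mu\|_*^2$ and $\xi=\Pi-t\mu$, so that $\Delta=\|\xi\|_*^2$. By (2) and (5), $0\le t\le1/2$. Moreover,
$$w^{adv}=(1-t)w-\Sigma^{-1}\xi .$$
Let $i$ be the monitor of a block with $z=0$, so that $w_i=-\beta c\tau$. If $w_i^{adv}\ge0$, then $(\Sigma^{-1}\xi)_i\le-\beta c\tau/2$. If $w_i^{adv}<0$, then $\Pi_i=-\epsilon$ by (1), and $\xi_i\le-\epsilon$. Summing over these monitors gives
$$2\kappa\Delta\ \ge\ \|\xi\|_2^2+\|\Sigma^{-1}\xi\|_2^2\ \ge\ J(u)\min\{\epsilon,\beta c\tau/2\}^2 .$$
Proposition 2(1) completes the proof. ∎

The next lemma is a known type of bounded indistinguishability statement (Bogdanov et al., 2016). The use of perfect squares follows Špalek (2008). We include a proof.

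**Lemma 8.** *There are distributions $\sigma_0,\sigma_1$ on $\{0,1\}^b$ with the same marginal on every set of fewer than $L$ bits, such that the all-ones string has probability $0$ under $\sigma_0$ and at least $L^{-1/2}$ under $\sigma_1$.*

*Proof.* Let $Z+L\sim\mathrm{Bin}(2L,1/2)$, and draw a uniformly random string with exactly $Z^2$ zeros. Let $\sigma_0$ be its law given that $Z$ is odd, and $\sigma_1$ its law given that $Z$ is even.

A finite difference of order $2L$ annihilates polynomials of lower degree. So $\mathbb E[(-1)^Zf(Z)]=0$ whenever $\deg f<2L$. In particular, each parity has probability $1/2$.

Given $Z$, the probability that $j$ specified bits are all zero is $\prod_{i=0}^{j-1}(Z^2-i)/(b-i)$. This is a polynomial of degree $2j$ in $Z$, so for $j<L$ it has the same mean under both parities. Inclusion-exclusion gives the equality of marginals.

The all-ones string occurs exactly when $Z=0$. Its probability under $\sigma_1$ is $2\binom{2L}{L}4^{-L}\ge L^{-1/2}$. ∎

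**The priors.** Let $\nu_j$ be the law of $\mu(u)$ when the blocks are drawn independently from $\sigma_j$. By Lemma 7, $\nu_0(\Theta_0)=1$.

Under $\nu_1$, $J$ is binomial with mean at least $N/\sqrt L\gtrsim kL^{-5/2}$. For $k\ge k_0$, Chebyshev's inequality shows that $J$ is at least half its mean with probability at least $0.95$. Also,
$$\min\{\epsilon,\beta c\tau\}\gtrsim L^{-3}\min\{\epsilon,\ k^{-1/L}n^{-1/2}\}.$$
Hence, with $\nu_1$-probability at least $0.95$,
$$G(\mu)\gtrsim L^{-17/2}\min\{\epsilon^2k,\ k^{1-2/L}/n\}.\tag{6}$$

**Indistinguishability.** In the experiment of Lemma 5, the coordinates are independent given $u$, and only the switches depend on $u$. The two possible laws $F_0,F_1$ of an observed switch are Gaussians with variance $1/(\kappa n)$ and means $c\tau$ apart. Their total variation distance $p$ satisfies
$$p\le c\tau\sqrt{\kappa n}\le\frac{(2k)^{-1/L}}{3L}.$$
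We can write $F_j=(1-p)F+pF_j'$ for probability measures $F,F_0',F_1'$.

The observations in a block can therefore be generated as follows. Mark each switch independently with probability $p$. Draw a marked switch $l$ from $F'_{u_l}$ and an unmarked switch from $F$. Conditionally on any marked set of size less than $L$, Lemma 8 shows that the observations have the same law under both priors. The total variation distance for one block is thus at most
$$\binom bLp^L\le(3Lp)^L\le\frac1{2k}.$$
Summing over the $N\le k$ independent blocks gives $\mathrm{TV}(P_0,P_1)\le1/2$. Lemma 5 and (6) prove part 1. ∎

### C.2 Proof of the Upper Bound

By Proposition 2(2), it suffices to achieve the second term in the minimum. We may assume $n\ge3$ and $\Theta_0\ne\emptyset$. Let $X_1,X_2,X_3$ be the averages of $yx$ over disjoint batches of size $n'=\lfloor n/3\rfloor$.

Fix a finite subset of the bounded set $\Theta_0$ that is an $n^{-1/2}$-net for $\|\cdot\|_*$. Let $\hat\mu$ be a net point closest to $X_1$ in this norm, and put
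$$H=\|\mu-\hat\mu\|_*^2,\qquad T=\langle X_2-\hat\mu,\ X_3-\hat\mu\rangle_* .$$
Given $X_1$, the statistic $T$ has mean $H$ and variance $2H/n'+d/n'^2$. By the Chebyshev and AM-GM inequalities, with probability at least $0.95$,
$$|T-H|\le H/2+C\sqrt d/n .\tag{7}$$
Proposition 2(3) gives $G(\mu)\lesssim H$. So for a suitable constant $C'$, the statistic $U=C'(T+C\sqrt d/n)$ is at least $G(\mu)$ whenever (7) holds.

It remains to bound $H$ when $\mu\in\Theta_0$. By Proposition 2(4), the Bayes weight of any point of $\Theta_0$ is supported on coordinates where that point exceeds $\epsilon$ in magnitude. There are at most $\min(d,\kappa R^2/\epsilon^2)\lesssim k$ such coordinates.

Let $\mu'$ be a net point within $n^{-1/2}$ of $\mu$, and let $\xi=\hat\mu-\mu'$. The vector $\Sigma^{-1}\xi$ has $O(k)$ nonzero entries, so $\|\Sigma^{-1}\xi\|_1\lesssim\sqrt k\,\|\xi\|_*$. By the choice of $\hat\mu$,
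$$\|\xi\|_*^2\le2\langle X_1-\mu',\xi\rangle_*\lesssim\big(\sqrt k\,\|X_1-\mu\|_\infty+n^{-1/2}\big)\|\xi\|_* .$$
With probability at least $0.95$ we have $\|X_1-\mu\|_\infty^2\lesssim(\ln d)/n$, and then $H\lesssim(k\ln d)/n$. Together with (7), this gives $U\lesssim(\sqrt d+k\ln d)/n$ with probability at least $0.9$.

If $k\le d^{1/4}$, then $k\ln d\lesssim\sqrt d$. Otherwise $\ln d\le4\ln k$. This proves part 2, and with it the upper bound on $\sup_\Sigma\Gamma_n(\Sigma)$.

Finally, part 1 with $L=\lceil\ln k\rceil$ gives $\sup_\Sigma\Gamma_n(\Sigma)\gtrsim(\ln k)^{-9}\min\{\epsilon^2k,k/n\}$, because $k^{-2/L}\ge e^{-2}$. Theorem 3 gives $\Gamma_n(I)\gtrsim\min\{\epsilon^2k,\sqrt d/n\}$. These two minima sum to at least $\psi$, which proves the remaining inequality. ∎
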